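# How often can covariate-assisted spectral clustering jump?

Claude

*Autonomous unpublished manuscript*

## Summary

Covariate-assisted spectral clustering partitions $N$ nodes using the $K$ leading eigenvectors of $W+\alpha XX^T$, where $W$ is computed from a graph and $X$ holds $R$ covariates. The leading eigenspace can jump as the tuning parameter $\alpha$ varies. This paper counts the jumps. For every $K$, the largest possible number is $1$ with one covariate, $N-1$ with two, and $5N/3+O(1)$ with three. For all $R\ge2$ it has order $NR$. This order is attained on every graph with enough distinct eigenvalues, with the jumps confined to any prescribed interval. A single eigenvector coordinate can change sign $NR-R(R+1)/2$ times and no more. This gives a bound on the total variation of the tuning objective that requires no eigengap.

*Some key words:* Eigenvalue crossing; Matrix pencil; Network; Node attribute; Tuning parameter.

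## 1. INTRODUCTION

Networks are often observed together with measurements on their nodes, and a clustering method must decide how much weight each source receives. Binkiewicz, Vogelstein & Rohe (2017) add $\alpha XX^T$ to a regularized graph Laplacian or its square, and cluster the rows of the leading eigenvectors. They choose $\alpha$ by minimizing the within-cluster sum of squares. Similar weights appear in the methods of Yan & Sarkar (2021) and Hu & Wang (2024).

Binkiewicz et al. point out that discontinuities of the leading eigenspace complicate this search. They attribute them to static vectors, which are seen by only one of the two data sources, and give an interval intended to contain them. We ask how many discontinuities there can be.

**Definition 1.** (Jump) A value $\alpha_0$ is a jump if the $K$th and $(K+1)$th eigenvalues differ throughout a punctured neighbourhood of $\alpha_0$, and the leading $K$-dimensional eigenspace has different left and right limits at $\alpha_0$.

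Static vectors suggest a small answer. When the two matrices commute, the eigenvalues are linear in $\alpha$ and all but $R$ are constant. The bound of Dey (1998) on levels in line arrangements then allows $O\{(R+K)K^{1/3}\}$ jumps, whatever the number of nodes. Without commutativity, the standard discriminant argument gives the bound $N(N-1)/2$.

Related counts have been studied in several fields. Mairal & Yu (2012) determine the worst-case complexity of the lasso path, and Shapiro (2026) studies complex eigenvalue crossings of random pencils. For $K=1$, a transversal crossing corresponds to a flat portion of the numerical range of $W+iXX^T$. Sharp counts of flat portions are known for $4\times4$ matrices and for special families (Brown & Spitkovsky, 2004; Gau & Wu, 2008). To our knowledge, the dependence on the rank of $XX^T$ has not been determined.

The closest techniques come from plane curves. Our upper bound adapts the braid and signature method of Orevkov (1999). Its limiting constant $3/4$ also occurs in bounds on the Milnor number of a double point (Gusein-Zade & Nekhoroshev, 2000), and our substitution of one curve into another is in the spirit of constructions for that problem (Orevkov, 2012). The ratio $5/3$ occurs for cobordisms between torus knots (Feller, 2016). Those results do not supply symmetric pencils with many crossings at one level.

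Section 3 gives the worst-case counts, and §4 shows that their order is attained on a given graph. The proofs are in the Supplementary Material.

## 2. METHODOLOGY

### 2.1. Notation

For a graph with adjacency matrix $A$, degree matrix $D$ and mean degree $\tau$, let $L_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$. Both versions of the method use
$$H(\alpha)=W+\alpha XX^T,\qquad X\in\mathbb R^{N\times R},$$
with $W=L_\tau$ or $W=L_\tau^2$. We allow any real symmetric $W$, and take $1\le R,K\le N-1$.

Let $\lambda_1(\alpha)\ge\dots\ge\lambda_N(\alpha)$ be the eigenvalues of $H(\alpha)$, with unit eigenvectors $u_k(\alpha)$. When $\lambda_K>\lambda_{K+1}$, let $P(\alpha)$ be the projector onto the span of $u_1,\dots,u_K$. Write $J(N,R,K)$ for the largest number of jumps over all $W$ and $X$, and put
$$M=M(N,R)=NR-R(R+1)/2 .$$

### 2.2. The tuning objective

Before row normalization, the optimal within-cluster sum of squares is
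$$\Phi(\alpha)=K-\max_\Pi\operatorname{tr}\{\Pi P(\alpha)\},$$
where $\Pi$ ranges over the projectors onto the spans of the indicators of $K$ clusters. We compare eigenspaces by $\rho(P,P')=\frac12\|P-P'\|_*$, half the nuclear norm. Since $P-P'$ has trace zero and $0\preceq\Pi\preceq I$,
$$|\Phi(\alpha)-\Phi(\alpha')|\le\rho\{P(\alpha),P(\alpha')\}.\tag{1}$$

## 3. THEORY

### 3.1. Sign changes and total variation

The first result concerns one linear functional of an eigenvector, such as the coordinate of a single node.

**Theorem 1.** (Exact number of sign changes) *Fix $w\ne0$. If $\lambda_K$ is always simple and $u_K$ is chosen continuously, then $w^Tu_K(\alpha)$ changes sign at most $M$ times. For every $N$, $R$, $K$ and $w$, some $W$ and $X$ give $M$ sign changes, and these survive all small perturbations.*

**Corollary 1.** (Total variation) *For any $W$ and $X$, and any $\alpha_0<\dots<\alpha_m$ at which $P$ is defined,*
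$$\sum_{i=1}^m|\Phi(\alpha_i)-\Phi(\alpha_{i-1})|\le\sum_{i=1}^m\rho\{P(\alpha_i),P(\alpha_{i-1})\}\le\frac{\pi M}{2}.$$

A maximal $\epsilon$-separated subset of the path therefore has at most $1+\pi M/(2\epsilon)$ points. That many tuning values, chosen according to the data, approximate every eigenspace and every value of $\Phi$ to within $\epsilon$.

### 3.2. The number of jumps

The Krylov degree $M$ is exact for sign changes, but a topological obstruction prevents jumps from reaching it when $M$ is large. Put
$$c_R=R-1-\frac{\lfloor(R-1)^2/4\rfloor}{R},$$
so that $c_2=1$, $c_3=5/3$ and $c_4=5/2$.

**Theorem 2.** (Upper bound) *For all $N$, $R$ and $K$, we have $J(N,R,K)\le M-N+2$ and*
$$J(N,R,K)\le c_R\Big(N-\frac R2\Big)+R+\frac12\le\frac34M+\frac98R .$$

**Theorem 3.** (Lower bound) *For every $K$:*

*(a) $J(N,1,K)\ge1$ and $J(N,2,K)\ge N-1$;*

*(b) $J(N,3,K)\ge 5N/3-13$;*

*(c) $J(N,R,K)\ge(5/9-CR^{-1/2})M$, where $C$ is an absolute constant.*

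Since $J$ is nondecreasing in $R$ and $NR/2\le M\le NR$, the two theorems give the following answer.

**Corollary 2.** (Worst-case number of jumps) *For every $K$,*
$$J(N,1,K)=1,\qquad J(N,2,K)=N-1,\qquad \tfrac53N-13\le J(N,3,K)\le\tfrac53N+1 .$$
*Moreover, $J(N,R,K)=\Theta(NR)$ uniformly over $2\le R\le N-1$ and all $K$.*

The case $R=3$ is the one used in the simulations of Binkiewicz et al. and in their analysis of spatial locations in the brain.

**Remark 1.** (Realization by weighted graphs) Every example can be realized with one more node and one more cluster. Place $W$ and the columns of $X$ in $\mathbf 1^\perp\subset\mathbb R^{N+1}$, and set $A=\mathbf 1\mathbf 1^T+\eta W$. For small $\eta>0$ this is a regular graph with positive weights and loops, and $L_\tau=A/(2N+2)$. Its path contains a rescaled copy of the example below the eigenvalue $1/2$. For $L_\tau^2$, first replace $W$ by $(W+cI)^{1/2}$ with $c$ large.

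## 4. COVARIATES ON A GIVEN GRAPH

The order $NR$ does not require a specially designed graph.

**Theorem 4.** (Lower bound for a fixed graph) *Fix $W$. If $K>1$, assume that its $(K-1)$th and $K$th eigenvalues differ. Let $n$ be the number of distinct values among its $K$th to $N$th eigenvalues, and let $2\le R\le n/4$. For every open interval in $(0,\infty)$, some $X\in\mathbb R^{N\times R}$ produces at least $nR/72$ jumps in that interval.*

In particular, the worst case over covariates is $\Theta(NR)$ whenever $W$ has simple spectrum, $K\le N/2$ and $R\ge2$.

A generic perturbation removes exact crossings, but the rapid movement of the eigenspace remains. Each jump has $\rho$-size at least one, because its two limits are spanned by different subsets of one orthonormal basis. Hence the variation of $P$ exceeds $nR/72-1$ on an open set of covariates, and the bound on it in Corollary 1 has the right order.

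**Remark 2.** (Location of the jumps) When $R<K$, the interval of Binkiewicz et al. need not contain all jumps. Suppose $W$ has eigenvalues $a_{K-1}>a_K>a_{K+1}$, with unit eigenvectors $v_i$. Take $X=xv_{K-1}+yv_{K+1}$ with $x^2+y^2=1$. There is a jump at
$$\alpha^{-1}=\frac{y^2}{a_K-a_{K+1}}-\frac{x^2}{a_{K-1}-a_K}$$
whenever the right side is positive. This $\alpha$ can be arbitrarily large, while their upper endpoint equals the largest eigenvalue of $W$.

## 5. DISCUSSION

With a single covariate, the tuning path has at most one jump. A second covariate already permits $N-1$, and each further covariate adds order $N$ on average. The leading constant is determined here only for $R\le3$. For large $R$, the ratio $J/M$ lies asymptotically between $5/9$ and $3/4$, and closing this gap remains open.

These are worst-case statements about the eigenspace. They do not describe typical blockmodel data, and they do not count the partitions returned by $k$-means. Both would be useful subjects for further work.

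## SUPPLEMENTARY MATERIAL

### S1. Preliminaries

A *pencil of type $(n,r)$* is a family $W+\alpha B$ of real symmetric $n\times n$ matrices, with $B\succeq0$ of rank $r\ge1$. We let $\alpha$ range over $\mathbb R$. This loses nothing, since replacing $W$ by $W-cB$ moves any bounded set of parameters into $(0,\infty)$. By Rellich's theorem, the unordered eigenvalues and an orthonormal eigenbasis can be chosen analytic near each real $\alpha$ (Kato, 1976, Ch. II).

Call a pencil *regular* if:

1. its eigenvalues are simple for every real $\alpha$;
2. the nonzero eigenvalues $b_i$ of $B$ are distinct;
3. the eigenvalues $w_l$ of the compression of $W$ to $\ker B$ are distinct;
4. no eigenvector of $W$ lies in $\ker B$.

Symmetric matrices with a repeated eigenvalue have codimension two (von Neumann & Wigner, 1929). Thus, given $B$ satisfying condition 2, almost every $W$ gives a regular pencil. Every pencil of rank at most $r$ is therefore a limit of regular pencils of rank $r$.

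The eigenvalues of a regular pencil are analytic. They are strictly increasing, since $\lambda_k'=u_k^TBu_k$ is nonnegative and is positive at $0$. As $|\alpha|\to\infty$ in $\mathbb C$, they are
$$b_i\alpha+O(1)\quad(i\le r),\qquad w_l+o(1)\quad(l\le n-r).\tag{2}$$

Replacing $H(\alpha)$ by $-H(-\alpha)$, or appending very large and very small constant eigenvalues, gives
$$J(N,R,K)=J(N,R,N-K),\qquad J(N+x+y,R,K+x)\ge J(N,R,K)\tag{3}$$
for integers $x,y\ge0$.

### S2. Proof of Theorem 1

*Upper bound.* Finitely many sign changes survive perturbation, so assume that $H$ is regular and $w$ is generic. Diagonalizing $H$ gives
$$\det(w,Hw,\dots,H^{N-1}w)=\pm\prod_k w^Tu_k\prod_{i<j}(\lambda_i-\lambda_j).\tag{4}$$
The left side is a nonzero polynomial in $\alpha$. By (2), its degree is at most $\binom N2-\binom{N-R}2=M$. Hence the $N$ functions $w^Tu_k$ have at most $M$ zeros in total.

*Adding one dimension.* Let $H$ be regular of type $(n,r)$, and suppose $w^Tu_k$ has $m$ sign changes in a compact interval $\mathcal I$. We construct a pencil of size $n+1$ with $m+r$ sign changes at index $k'$, where $k'\in\{k,k+1\}$ may be chosen freely.

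Choose $\alpha_0\notin\mathcal I$ and a line $\ell(\alpha)$ through $(\alpha_0,\lambda_k(\alpha_0))$. Give it slope greater than $\|B\|$ if $r=n$, and slope zero if $r<n$. Then $\ell-\lambda_k$ is strictly monotone. By choosing the side of $\mathcal I$ on which $\alpha_0$ lies, we make $\lambda_k$ the $k'$th eigenvalue of $H\oplus\ell$ on $\mathcal I$. On a short compact interval $\mathcal I'$ just beyond $\alpha_0$, the $k'$th eigenvalue is $\ell$, and it is simple.

For vectors $x$ and $y$, with $y=0$ when $r<n$, put
$$H_\epsilon(\alpha)=\begin{pmatrix}H(\alpha)&\epsilon(x+\alpha y)\\ \epsilon(x+\alpha y)^T&\ell(\alpha)\end{pmatrix}.$$
For small $\epsilon$, this has type $(n+1,n+1)$ if $r=n$, and type $(n+1,r)$ otherwise. Extend $w$ by a zero. The old sign changes persist, and on $\mathcal I'$ the functional equals
$$\epsilon\,w^T\{\ell(\alpha)I-H(\alpha)\}^{-1}(x+\alpha y)+O(\epsilon^2).$$

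Fix $r+1$ points of $\mathcal I'$, and consider the linear map from $(x,y)$ to the coefficient of $\epsilon$ at these points. Its matrix is rational in $(W,X,w)$, where $B=XX^T$. For $w=\mathbf 1$ and generic diagonal $W$ and $B$, that coefficient ranges over all functions $q(\alpha)/\prod_{i=1}^r(\alpha-\theta_i)$ with $\deg q\le r$, for certain distinct $\theta_i$. The map is onto in that case, and hence for generic $(W,X,w)$.

After a small perturbation of the original data, we can therefore prescribe alternating signs at the $r+1$ points. This gives $r$ new sign changes. A further perturbation restores regularity.

*Induction.* Start with type $(1,1)$ and apply the step $R$ times. This gives type $(R+1,R+1)$ and $R(R+1)/2$ sign changes. Subtract $\alpha\lambda_{\min}(B)I$, which preserves the eigenvectors and reduces the rank to $R$. Restore regularity and apply the step $N-R-1$ more times. The total is $R(R+1)/2+(N-R-1)R=M$, and the choices of $k'$ reach every $K$. Finally, a rotation carries $w$ to any prescribed direction. ∎

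### S3. Proof of Corollary 1

By (1) and continuity, it suffices to bound the variation of $P$ for a regular pencil. Crofton's formula states that a curve of length $L$ on the unit sphere meets a uniformly random hyperplane through the origin $L/\pi$ times on average. The count following (4) therefore gives
$$\sum_k\int\|u_k'\|\,d\alpha\le\pi M.$$

Let $C_{ij}=u_j^Tu_i'=-u_i^Tu_j'$ for $i\le K<j$. In the eigenbasis, $P'$ has zero diagonal blocks and off-diagonal blocks $C$ and $C^T$. Thus $\frac12\|P'\|_*=\|C\|_*$. A nuclear norm is at most the sum of the row norms, and at most the sum of the column norms. Averaging these bounds gives $\|C\|_*\le\frac12\sum_k\|u_k'\|$, and integration completes the proof. ∎

### S4. Proof of Theorem 2

#### S4.1. Facts about braids and links

Along a complex path on which the eigenvalues are distinct, they trace a braid. Order its strands by decreasing real part. Let $\sigma_k$ be the counterclockwise exchange of positions $k$ and $k+1$, and let $\hat\beta$ denote the closure of a braid $\beta$.

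For an oriented link $L$, take a connected Seifert surface. Let $n_+$, $n_0$ and $n_-$ count the positive, zero and negative eigenvalues of its symmetrized Seifert matrix, with signs chosen so that the closure of the two-strand braid $\sigma_1^2$ has $n_+=1$. Define the link invariant $\psi(L)=n_++n_0-n_-+1$. We use three published facts.

* **(F1)** Suppose a polynomial $p(\alpha,\lambda)$ is monic in $\lambda$ and has distinct roots along a counterclockwise simple closed curve. Then its roots trace a product of conjugates of the $\sigma_k$ (Rudolph, 1983).
* **(F2)** The invariant $\psi$ is additive under split union, and changes by at most one under an oriented band move (Murasugi, 1965; Tristram, 1969).
* **(F3)** The torus link $T_{N,R}$ has a symmetrized Seifert matrix of size $(N-1)(R-1)$ with $n_-=2\#\{(i,j):i,j\ge1,\ i/N+j/R<1/2\}$ (Brieskorn, 1966).

#### S4.2. The braid near a jump

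Let $\alpha_1<\dots<\alpha_m$ be jumps. Near $\alpha_j$, let $f_i$ be the distinct analytic eigenvalue branches, which may have multiplicities. Choose one symmetric matrix $Z$ whose compression to each branch's limiting eigenspace, at each $\alpha_j$, has simple eigenvalues $z_{il}$.

Take a small upper half-circle about $\alpha_j$, traversed counterclockwise, and then take $\epsilon$ small. By first-order perturbation theory, the eigenvalues of $H+\epsilon Z$ trace the same braid $\beta_j$ as the functions $f_i+\epsilon z_{il}$.

Two strands cross when their difference is purely imaginary. This never happens for strands of the same branch, or for branches with different values at $\alpha_j$. In the remaining case,
$$f_i-f_{i'}=c(\alpha-\alpha_j)^e\{1+O(\alpha-\alpha_j)\},$$
with $c\ne0$ real and $e\ge1$. The argument of the difference then increases strictly along the half-circle, so the strands cross at least once and always positively.

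Thus $\beta_j$ is a positive word. By Definition 1, the strands starting at positions $K$ and $K+1$ belong to the last case. Since they cross, the word contains $\sigma_K$.

#### S4.3. The braid at infinity

Perturb further to a regular pencil of type $(N,R)$ without changing any $\beta_j$. This pencil traces the trivial braid along real intervals.

Let $\beta_\infty$ be its braid along a large upper half-circle. By (2), each of the $R$ unbounded strands crosses every other strand once, positively, and there are no other crossings. So $\beta_\infty$ has $M$ letters.

Apply (F1) to the large half-disc with the small half-discs removed. It gives $\beta_\infty=\beta_m\cdots\beta_1q$, where $q$ is a product of conjugates of generators. Move one $\sigma_K$ from each $\beta_j$ to the front, conjugating the letters it passes. Then
$$\beta_\infty=\sigma_K^m q',$$
where $q'$ is a product of conjugates of generators. By exponent sums, it has $M-m$ factors.

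Each factor is one band move. For $m\ge1$, the closure of $\sigma_K^m$ is the split union of $T_{m,2}$ and $N-2$ unknots, and has $\psi=m+N-2$. Hence
$$2m\le M-N+2+\psi(\hat\beta_\infty).\tag{5}$$
Seifert's algorithm gives a connected surface for $\hat\beta_\infty$ with first Betti number $M-N+1$. Therefore $\psi(\hat\beta_\infty)\le M-N+2$, which proves the first bound.

#### S4.4. The signature estimate

Let $\Delta$ be the positive half-twist on $R$ strands. Applying it to the unbounded strands after $\beta_\infty$ gives a braid with closure $T_{N,R}$. Also, $\Delta^2$ has closure $T_{R,R}$. Cutting a copy of $\Delta$ out of a closed braid and closing it separately takes $R$ band moves. By (F2),
$$\psi(\hat\beta_\infty)+\psi(\hat\Delta)\le\psi(T_{N,R})+R,\qquad 2\psi(\hat\Delta)\ge\psi(T_{R,R})-R .$$

Put $\gamma=\lfloor(R-1)^2/4\rfloor$. Summing over $j<R/2$ in (F3) gives $N\gamma/R-(R-1)\le n_-\le N\gamma/R$. Consequently
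$$\psi(T_{N,R})\le(N+1)(R-1)+1-2N\gamma/R,\qquad \psi(T_{R,R})\ge(R-1)^2+1-2\gamma .$$
Substitution in (5) yields
$$2m\le2c_RN-R^2+3R+1+\gamma=2c_R(N-R/2)+2R+1 .$$
The last inequality of the theorem follows from $c_R\le3R/4-1/2$ and $N\ge R+1$. ∎

### S5. Three lemmas

Let $s,a,b$ be analytic functions of a real variable. A *mark* of $(s,a,b)$ is either:

* a compact interval on which $a^2+b^2>0$ and at whose ends $s-(a^2+b^2)^{1/2}$ has opposite signs; or
* a point at which $a=b=0$, $(a',b')\ne0$ and $s<0$.

Marks record crossings of the largest two of the three numbers $s$ and $\pm(a^2+b^2)^{1/2}$.

**Lemma 1.** (Polynomial model) *For each $e\ge1$, there are polynomials $s_0,a_0,b_0$ of degree at most $2e$ with $5e-1$ disjoint marks, none of which is the point $0$.*

*Proof.* Let $V(t)=(t^2-1)\prod_{i=1}^{2e-1}(t^2-\theta_i^2)$. Let $-s_0$ be the polynomial part of the expansion $V^{1/2}=t^{2e}+\cdots$ at infinity. Then $q=s_0^2-V$ has degree at most $2e-2$, and its coefficients are continuous in $\theta$.

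First take $\theta=0$. Write $(1-z)^{1/2}=1-\sum_{k\ge1}\gamma_kz^k$, where all $\gamma_k>0$. Then $s_0(0)=\gamma_e>0$, and for $|t|\ge1$,
$$-s_0(t)=V(t)^{1/2}+\sum_{k>e}\gamma_kt^{2e-2k}>V(t)^{1/2}.$$
Since $V<0$ for $0<|t|<1$, it follows that $q>0$ on $\mathbb R$. Its coefficient of $t^{2e-2}$ is $2\gamma_{e+1}>0$.

These properties persist for small distinct $\theta_i>0$. Hence $q=a_1^2+b_1^2$, with degrees at most $e-1$. Near $0$ we have $s_0>0$, so $s_0-q^{1/2}$ has the sign of $V$ and changes sign $4e-2$ times.

Let $f(t)=\prod_{i=1}^{e+1}(1-t/L_i)$ with large distinct $L_i$, and put $(a_0,b_0)=(fa_1,fb_1)$. The $4e-2$ sign changes persist and give interval marks. Since $s_0(L_i)<0$, each $L_i$ is a point mark. ∎

Let $\mathcal P(n,r)$ be the space of real polynomials in $(\alpha,\lambda)$ of total degree at most $n$ and degree at most $r$ in $\alpha$. It contains the characteristic polynomial of every pencil of type $(n,r)$.

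**Lemma 2.** (Tripling) *Let $H$ be regular of type $(n,r)$ with $r<n$, and let $s,a,b\in\mathcal P(n,r)$. If their restrictions to $\lambda=\lambda_j(\alpha)$ have $m$ disjoint marks, then $J(3n,3r,3j-2)\ge m$.*

*Proof.* Let $p=\pm\det\{\lambda I-H(\alpha)\}$, with the sign chosen so that $\partial_\lambda p>0$ on the $j$th branch. Put
$$F_1=p-\epsilon s,\qquad F_2=p^2-\epsilon^2(a^2+b^2).$$

We first show that, for small $\epsilon>0$, both have only real roots in $\lambda$ for every real $\alpha$. Let $\xi(\alpha)$ be the midpoint of two consecutive eigenvalues. For $h\in\mathcal P(n,r)$, the ratio $h(\alpha,\xi)/p(\alpha,\xi)$ is continuous on $\mathbb R$. It is also bounded, because (2) leaves two possibilities as $\alpha\to\pm\infty$:

* $\xi$ has a finite limit different from every $w_l$, so $|p|\asymp|\alpha|^r$ and $h=O(|\alpha|^r)$;
* $\xi/\alpha$ has a limit different from $0$ and every $b_i$, so $|p|\asymp|\alpha|^n$ and $h=O(|\alpha|^n)$.

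Thus, for small $\epsilon$ and all $\alpha$, the functions $p-\epsilon s$ and $p\pm\epsilon(a^2+b^2)^{1/2}$ have the sign of $p$ at each midpoint and as $\lambda\to\pm\infty$. Each has a root in each of the $n$ resulting intervals. A common root of the last two satisfies $p=a=b=0$, and so is a double root of $F_2$. This accounts for all roots of $F_1$ and $F_2$.

The Helton–Vinnikov theorem states that a real polynomial of total degree $d$, monic of degree $d$ in $\lambda$ and real-rooted for all real $\alpha$, equals $\det(\lambda I-W-\alpha B)$ for real symmetric $d\times d$ matrices (Helton & Vinnikov, 2007; Lewis, Parrilo & Ramana, 2005). Up to constants, $F_1$ and $F_2$ are therefore the characteristic polynomials of symmetric families $H_i=W_i+\alpha B_i$.

The eigenvalues of $B_i$ are read from the top-degree form of $F_i$. These forms are divisible by $\lambda^{n-r}$ and $\lambda^{2n-2r}$, respectively, and their other roots are close to the positive eigenvalues of $B$. So $H_1\oplus H_2$ has type $(3n,3r)$.

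On a compact set containing the marks, its eigenvalues in positions $3j-2$, $3j-1$ and $3j$ are
$$\lambda_j+\epsilon z/\partial_\lambda p+O(\epsilon^2),$$
with $z=s$ for $H_1$ and $z=\pm(a^2+b^2)^{1/2}$ for $H_2$. On an interval mark, the eigenvalue of $H_1$ and the upper eigenvalue of $H_2$ are analytic and change order. This gives a jump at index $3j-2$.

At a point mark, $F_2$ has quadratic part $(dp)^2-\epsilon^2\{(da)^2+(db)^2\}$. This is positive in the $\lambda$ direction and negative along the tangent to the $j$th branch. The two branches of $H_2$ therefore cross with different slopes. They lie above the branch of $H_1$ because $s<0$, so this is also a jump at index $3j-2$. ∎

**Lemma 3.** (Perturbed copies) *Let $1\le\kappa<\nu$, $1\le j\le\nu$ and $k\ge1$. There are regular pencils $H_0$ of type $(\nu,\kappa)$ and $H_*$ of type $(k\nu,k\kappa)$ such that*
$$\lambda_{k(j-1)+1}(H_*)-\lambda_j(H_0)$$
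*changes sign at least $2kM(\nu,\kappa)$ times on a compact interval. With $H_0$ and the interval fixed, this difference can be made arbitrarily small.*

*Proof.* Take $H_0$ and $w$ from Theorem 1. Choose $v_1,\dots,v_k$ near $w$, successively, so that the functions $v_i^Tu_j$ have disjoint zero sets on the interval. Each has at least $M(\nu,\kappa)$ zeros. For small $\eta>0$, the function $\phi=\eta-\min_i(v_i^Tu_j)^2$ changes sign twice near each zero. Put
$$H_*=\bigoplus_{i=1}^k\{H_0+\epsilon(\eta I-v_iv_i^T)\}.$$
The stated difference is $\epsilon\phi+O(\epsilon^2)$. Take $\epsilon$ small, and then perturb $H_*$ to be regular. ∎

### S6. Proof of Theorem 3

*Part (a).* For $R=1$, let one increasing diagonal entry pass $N-1$ distinct constants.

For $R=2$, we build direct sums of two regular rank-one pencils with no common branch. Each counted jump will be a change of order between one eigenvalue from each summand, with no third eigenvalue involved. Such jumps survive small perturbations of the summands.

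Start with two crossing lines of positive slope. Given an example at index $k$, make one of two moves, choosing $\alpha_0$ so that the spectrum there is simple.

* Take $\alpha_0$ to the left of the counted jumps, and append the constant $\lambda_k(\alpha_0)$ to the summand not containing that eigenvalue. The old jumps stay at index $k$, and $\alpha_0$ is a new one.
* Take $\alpha_0$ to the right, and append $\lambda_{k+1}(\alpha_0)$ in the same way. The old jumps move to index $k+1$, and $\alpha_0$ is a new jump at that index.

Both claims follow from strict monotonicity of the old eigenvalues. Restore regularity after each move. After $N-2$ moves, there are $N-1$ jumps at any chosen index.

*Part (b).* A regular pencil of type $(n,1)$ has characteristic polynomial $p=f(\lambda)-\alpha g(\lambda)$, where $f$ and $g$ have degrees $n$ and $n-1$. They are coprime, because no eigenvalue is constant. On the $j$th branch, $g\ne0$ and $\lambda_j'=g/\partial_\lambda p\ne0$, so $\lambda$ is a coordinate there.

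The element $h_0(\lambda)+\alpha h_1(\lambda)$ of $\mathcal P(n,1)$ restricts to $(gh_0+fh_1)/g$. By coprimality, the numerator can be any polynomial of degree at most $2n-1$.

Take the polynomials of Lemma 1 with $e=n-1$. Change variables affinely so that their marks lie in the range of $\lambda_j$, and divide by $|g|$, which preserves marks. Lemma 2 gives $J(3n,3,3j-2)\ge5n-6$.

We may assume $N\ge8$ and, by (3), $K\le N/2$. Write $K=3j-2+x$ with $0\le x\le2$, and take $n=\lfloor(N-x)/3\rfloor$. Then $j\le n$ and $n\ge(N-4)/3$, so (3) gives the claim.

*Part (c).* Assume that $R$ is large and $K\le N/2$. Put
$$k=2\lceil R^{1/2}\rceil,\qquad\nu=\lfloor N/(3k)\rfloor-1,\qquad\kappa=\lfloor R/(3k)\rfloor-2 .$$
Write $K=3k(j-1)+1+x$ with $0\le x<3k$. Then $1\le\kappa<\nu$, $j\le\nu$ and $3k\nu+x\le N$.

Take $H_0$ and $H_*$ from Lemma 3, and let $p_0$ be the characteristic polynomial of $H_0$. Along branch $k(j-1)+1$ of $H_*$, the analytic function $p_0$ has at least $2kM(\nu,\kappa)$ sign-changing zeros. Near each it is strictly monotone, with nonzero derivative away from the zero.

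Apply Lemma 1 with $e=k/2$. The polynomials $s_0(p_0/\delta)$, $a_0(p_0/\delta)$ and $b_0(p_0/\delta)$ belong to $\mathcal P(k\nu,k\kappa)$. For small $\delta$, they have $5k/2-1$ marks near each of these zeros. Lemma 2 and (3) give
$$J(N,R,K)\ge(5k^2-2k)M(\nu,\kappa).$$
Finally, $9k^2M(\nu,\kappa)\ge\{1-O(R^{-1/2})\}M(N,R)$, uniformly in $N$. ∎

### S7. Proof of Theorem 4

The first step follows the use of Tverberg's theorem by Knill, Laflamme & Viola (2000). That theorem states that any $(q-1)(d+1)+1$ points of $\mathbb R^d$ can be partitioned into $q$ sets whose convex hulls meet (Tverberg, 1966).

*Matching moments.* Put $r=\lfloor R/2\rfloor$ and $d=\lfloor n/(4r)\rfloor-1$. Then $r\ge R/3$ and $d\ge n/(12r)$. Let $a_1>\dots>a_n$ be the distinct eigenvalues in the statement, with unit eigenvectors $v_i$. Fix $\lambda_0>a_1$, below the $(K-1)$th eigenvalue of $W$ if $K>1$, and put $z_i=1/(\lambda_0-a_i)$.

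Apply Tverberg's theorem to the points $(z_i,\dots,z_i^d)$. It gives $4r$ probability measures with disjoint supports and equal moments through order $d$. Average them in pairs to obtain $\omega_1,\dots,\omega_{2r}$, with disjoint supports $S_l$. Each $S_l$ has at least $d+2$ points, since a nonzero signed measure on at most $d+1$ points cannot annihilate all polynomials of degree $d$.

Set $x_l=\sum_{i\in S_l}\{\omega_l(i)/z_i\}^{1/2}v_i$. The functions
$$x_l^T(\lambda I-W)^{-1}x_l=\sum_i\frac{\omega_l(i)}{1+z_i(\lambda-\lambda_0)}$$
share a Taylor polynomial $g$ of order $d$ at $\lambda_0$, with $g(\lambda_0)=1$.

*Prescribing Taylor coefficients.* Let $E_1$ be spanned by the $v_i$ with $i\in S_1\cup\dots\cup S_r$, and define $E_2$ from the other supports. For an $N\times r$ matrix $Y$ with columns in $E_1$, let $G_Y(\lambda)=Y^T(\lambda I-W)^{-1}Y$.

At $Y=(x_1,\dots,x_r)$, the Taylor polynomial of $G_Y$ is $gI$. Perturb column $l'$ by a vector $y$ in the span of $\{v_i:i\in S_l\}$. To first order, $G_Y$ changes by
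$$(e_le_{l'}^T+e_{l'}e_l^T)\,x_l^T(\lambda I-W)^{-1}y .$$
By a Vandermonde argument, the last factor has arbitrary Taylor coefficients through order $d$. The map from $Y$ to the Taylor polynomial of $G_Y$ is therefore a submersion onto the symmetric matrix polynomials of degree at most $d$. The same holds for $E_2$.

It follows that, for any such polynomials $Q_1,Q_2$ and a small fixed $\eta>0$, there are matrices $Y_h$ with columns in $E_h$, bounded as $\delta\to0$, such that
$$G_{Y_h}(\lambda_0+\delta t)=g(\lambda_0+\delta t)I+\eta\delta^dQ_h(t)+O(\delta^{d+1}),\qquad |t|\le1,\quad h=1,2.\tag{6}$$

*Producing jumps.* There are two $r\times r$ pencils whose largest eigenvalues change order at least $r^2/2$ times. For $r=1$, use two crossing lines. For $r\ge2$, Lemma 3 with $k=j=1$ and $(\nu,\kappa)=(r,r-1)$ gives $r(r-1)$ changes.

Substitute a rescaled Chebyshev polynomial of degree $d$ for their parameter. This gives $Q_1,Q_2$ whose largest eigenvalues change order at least $dr^2/2\ge nR/72$ times on $[-1,1]$. By (6), for small $\delta$ the same holds near $\lambda_0$ for the largest eigenvalues $\mu_h(\lambda)$ of $G_{Y_h}(\lambda)$.

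Take $X=(Y_1,Y_2)$, adding a zero column if $R$ is odd. Each $E_h$ is invariant under $H(\alpha)$. For $\lambda>a_1$, the function $\mu_h$ is strictly decreasing, and the largest eigenvalue on $E_h$ exceeds $\lambda$ exactly when $\alpha\mu_h(\lambda)>1$. So the largest eigenvalues on $E_1$ and $E_2$ change order at least $nR/72$ times. As $\delta\to0$, all these changes occur near $(\alpha,\lambda)=(1,\lambda_0)$.

The eigenvalues outside $E_1\oplus E_2$ are constant. Exactly $K-1$ of them exceed $\lambda_0$, and the rest are at most $a_1$. Thus $u_K$ alternates between $E_1$ and $E_2$.

On $E_1\oplus E_2$ the spectrum is simple at $\alpha=0$, so the discriminant is nonzero and there are only finitely many ties. Each alternation therefore requires a jump. Rescaling $X$ moves $\alpha=1$ into the prescribed interval, and taking $\delta$ small places all these jumps inside it. ∎
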